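# Finite Linear Programs for Sequential Hypothesis Testing and the Exact Cost of Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fauß and Zoubir showed that optimal sequential tests for Markov processes solve a linear program with a continuum of constraints. This paper determines what is lost when only $M$ of these constraints are kept. If the cost function is required to be concave, the dual of the reduced program describes a test with $M$ memory states that provably satisfies the error constraints. This holds for any finite number of hypotheses. With $d$ likelihood ratios and a moment condition, one grid yields an excess run-length of order $M^{-2/d}$ for all target error probabilities. For continuous likelihood ratios, finitely many Markov states and almost all targets, the excess is found to be $(c+o(1))M^{-2/d}$ with an explicit constant $c$. The linear program attains this value, and no test with $M$ memory states does better.

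## 1. Introduction

Two lines of research bear on the design of sequential tests that are optimal at given error probabilities. The first asks what an optimal test looks like. It goes back to Wald and Wolfowitz (1948) and Arrow et al. (1949), who attached costs to the errors and solved a stopping problem. Novikov (2009) carried this out for dependent observations. Fauß and Zoubir (2015) removed the search for the right costs. Their Theorem 4.2 states that, for two hypotheses about a Markov process with continuous likelihood ratios, the costs and the optimal cost function jointly solve one linear program. Fauß et al. (2020) extended the underlying duality to several hypotheses and randomized tests. The program has one constraint for every value of the likelihood ratios. In computations it is sampled on a grid, and the theorem then guarantees neither the error probabilities nor the run-length.

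The second line asks what can be achieved by finite means. Finite linear programs are available for truncated tests with binary data (Silva et al., 2020; Kalman and Moscovich, 2026). Ham et al. (2026) design group sequential tests from simulated paths, so that the error constraints hold approximately and with high probability. Saldi (2019) proves approximation rates for constrained control problems with compact state spaces, Lipschitz data, and discounted or average costs. For partially observed problems, Pineau et al. (2003) represent a cost function by finitely many supporting planes, and Poupart et al. (2015) obtain finite-state controllers from an approximate linear program. Both ideas are used below. On finite memory, see also Hellman and Cover (1970), Berg et al. (2024) and Kutay et al. (2026). When an observation is compressed only once, sharp exponents (Kartowsky and Tal, 2019; Ordentlich and Tal, 2021) and high-resolution constants (Poor, 1988; Gupta and Hero, 2003) are known.

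In a sequential test, each rounding error is fed back into the statistic, there is no discounting, and the error constraints must hold without slack. This paper extends the theorem of Fauß and Zoubir to finite grids under these conditions. The main contribution is the exact asymptotic cost of discretization, together with a converse for all finite-state tests. No smoothness of densities or stopping boundaries is assumed.

Section 2 states the problem and the known duality. Section 3 collects properties of concave cost functions. The reduced program and the main theorem are given in Section 4. Section 5 applies the theorem to the three examples of Fauß and Zoubir. The longer proofs are in the appendices.

Regarding notation, products and inequalities of vectors are taken componentwise, $\mathbf 1=(1,\dots,1)$, and $|\lambda|=\sum_k\lambda_k$. For $z\in(0,\infty)^d$, set $z_0=1$ and $\hat z=(1,z)$. Further, $|w|_B^2=w^\top Bw$, and $C_d$ denotes constants that depend only on $d$.

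## 2. Sequential Tests for Finitely Many Simple Hypotheses

Let $P=P_0,P_1,\dots,P_d$ be laws of a sequence $(X_n)_{n\ge1}$. The hypotheses are $P_k$, $k\in\mathcal K$, where either $\mathcal K=\{0,\dots,d\}$, or $\mathcal K=\{1,\dots,d\}$ and $d\ge2$. The run-length is measured under $P$, with expectation $\mathbb E$. The theorem of Fauß and Zoubir concerns $\mathcal K=\{1,2\}$, and their examples concern $\mathcal K=\{0,1\}$.

### 2.1. Assumptions

The following is assumed throughout. All spaces are standard Borel and all maps are measurable.

1. There is a statistic $\theta_n=\xi(\theta_{n-1},X_n)\in E_\theta$, with $\theta_0$ fixed, such that the conditional law of $X_{n+1}$ given the past is $F_{\theta_n}$ under $P$.
2. Under $P_i$, this conditional law is $L_i(\theta_n,x)F_{\theta_n}(dx)$, where $0<L_i<\infty$. Write $L=(L_1,\dots,L_d)$ and $Z^n=\prod_{m\le n}L(\theta_{m-1},X_m)$.
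3. The hypotheses are distinguishable: $\mathbb E\,\zeta(Z^n)\to0$, where $\zeta(z)$ is the second largest of the numbers $z_k$, $k\in\mathcal K$.

Then $Y_n=(Z^n,\theta_n)$ is a Markov chain on $E=(0,\infty)^d\times E_\theta$. It starts at $Y_0=(\mathbf 1,\theta_0)$ and has the transition operator
$$H\rho(z,\theta)=\int\rho\big(zL(\theta,x),\xi(\theta,x)\big)\,F_\theta(dx).$$

Two further conditions are used only where stated. Let $W(z)=(1+\max_i|\log z_i|)^3$.

**(S)** $S:=\sum_{n\ge0}\mathbb E[\zeta(Z^n)W(Z^n)]<\infty$.

**(C)** $E_\theta$ is finite, and $L(\theta,X)$ has a Lebesgue density under $F_\theta$ for every $\theta$.

### 2.2. Constrained Problem Formulation

A test consists of a possibly randomized stopping time $\tau\ge0$ and a decision $\phi\in\mathcal K$. Its error probabilities are $\alpha_k=P_k(\tau<\infty,\phi\ne k)$. For targets $\gamma>0$, the problem is to find
$$v(\gamma)=\inf\{\mathbb E\tau:\alpha\le\gamma\}.\tag{2.1}$$

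An *$M$-state test* has $M$ memory states and one terminal state for each decision. Its initial state $s_0$ has a law $\kappa_0$. While $s_n$ is a memory state, the test observes $X_{n+1}$ and draws $s_{n+1}$ from a law $\kappa(\cdot\mid s_n,\theta_n,X_{n+1})$. For i.i.d. data, this is a finite automaton. The infimum in (2.1) over $M$-state tests is denoted by $v_M(\gamma)$.

The occupation measure of a test is $\nu=\mathbb E\sum_{n<\tau}\delta_{Y_n}$. It is dominated by $\bar\nu=\sum_{n\ge0}P(Y_n\in\cdot)$.

### 2.3. Unconstrained Problem Formulation

For cost coefficients $\lambda\ge0$, define
$$\ell_j(z)=\sum_{k\in\mathcal K\setminus\{j\}}\lambda_kz_k,\qquad g_\lambda=\min_j\ell_j,\qquad T\rho=\min\{g_\lambda,1+H\rho\}.$$
Note that $Hg_\lambda\le g_\lambda\le|\lambda|\zeta$.

Let $\mathcal C$ be the cone of measurable functions $\rho:E\to[0,\infty)$ that are concave in $z$. These functions are nondecreasing in $z$ and satisfy $\rho(tz,\theta)\le t\rho(z,\theta)$ for $t\ge1$.

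By backward induction, $T^ng_\lambda(z,\theta)$ is the minimum of $\mathbb E\tau+\sum_k\lambda_kz_k\alpha_k$ over tests with $\tau\le n$ that start at $\theta$. These functions decrease to some $\rho_\lambda\in\mathcal C$, and
$$\rho_\lambda=\min\{g_\lambda,\sigma_\lambda\},\qquad\text{where }\sigma_\lambda:=1+H\rho_\lambda.$$

**Lemma 2.1.** *Let $0\le\rho\le g_\lambda$. For every test with $\mathbb E\tau<\infty$ and $\int(\rho-1-H\rho)^+d\nu<\infty$,*
$$\rho(Y_0)=\mathbb E\tau+\lambda\cdot\alpha-\mathbb E\big[\ell_\phi(Z^\tau)-\rho(Y_\tau)\big]+\int(\rho-1-H\rho)\,d\nu.\tag{2.2}$$

*Proof.* The Markov property gives $\rho(Y_0)=\mathbb E\rho(Y_{\tau\wedge N})+\mathbb E\sum_{n<\tau\wedge N}(\rho-H\rho)(Y_n)$. Let $N\to\infty$, and use $\mathbb E\rho(Y_N)\le|\lambda|\mathbb E\zeta(Z^N)\to0$ and $\mathbb E\ell_\phi(Z^\tau)=\lambda\cdot\alpha$. ∎

The next result is known in substance (Novikov, 2009; Fauß and Zoubir, 2015; Fauß et al., 2020).

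**Theorem 2.1.** *The function $v$ is convex. For $\gamma>0$ it is finite, and the infimum (2.1) is attained. Every $\lambda$ in the nonempty set $\Lambda(\gamma)=-\partial v(\gamma)$ is nonnegative and satisfies $v(\gamma)=\rho_\lambda(Y_0)-\lambda\cdot\gamma$. Almost surely, an optimal test stops only where $g_\lambda\le\sigma_\lambda$ and continues only where $\sigma_\lambda\le g_\lambda$.*

*Proof.* Tests can be mixed, so $v$ is convex. It is also nonincreasing. The maximum likelihood decision after $n$ samples has $\alpha_k\le\mathbb E\zeta(Z^n)$, so $v(\gamma)<\infty$.

Identify a test with the functions $P(\tau=n,\phi=j\mid X_1,\dots,X_n)$. The set of tests is compact in the product of the weak\* topologies. Both $\mathbb E\tau$ and $\alpha_k$ are sums of nonnegative continuous terms and hence lower semicontinuous. An optimal test therefore exists.

Every test satisfies $\mathbb E\tau+\lambda\cdot\alpha\ge v(\alpha)+\lambda\cdot\alpha\ge v(\gamma)+\lambda\cdot\gamma$. Hence $\rho_\lambda(Y_0)\ge v(\gamma)+\lambda\cdot\gamma$. Applying (2.2) to $\rho_\lambda$ and an optimal test gives equality and forces the last two terms of (2.2) to vanish. ∎

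## 3. Properties of Concave Cost Functions

The first lemma shows that an inequality between concave functions almost holds on average once it holds at suitably chosen points. An *$M$-grid* is a set $Q=\{(q_s(\theta),\theta):1\le s\le M,\ \theta\in E_\theta\}$, where the maps $q_s$ take values in a compact subset of $(0,\infty)^d$.

**Lemma 3.1.** *Let $\nu$ be any measure on $E$ with $\int\zeta W\,d\nu<\infty$. For every $M$ there is an $M$-grid $Q$ such that*
$$\int(\rho-\sigma)^+d\nu\le C_d\,|\lambda|\,M^{-2/d}\int\zeta W\,d\nu$$
*for all $\lambda\ge0$ and all $\rho,\sigma\in\mathcal C$ with $\rho\le g_\lambda$ on $E$ and $\rho\le\sigma$ on $Q$.*

The proof is in Appendix A.

By Alexandrov's theorem, a concave function $\varphi$ has a second-order Taylor expansion at almost every point. Its Hessian in this sense is written $\nabla^2\varphi$. Given a measure $\nu$ and finitely many disjoint cells $V$ with $\nu$-centroids $q_V$, define the Jensen gap
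$$G(\varphi)=\sum_V\Big[\nu(V)\varphi(q_V)-\int_V\varphi\,d\nu\Big].\tag{3.1}$$
It is linear in $\varphi$ and nonnegative for concave $\varphi$.

**Lemma 3.2.** *Let $A$ and $U$ be compact subsets of $(0,\infty)^d$ with $A\subset\operatorname{int}U$, and let $\nu$ have a bounded density on $A$. There is a constant $C$ such that, for all concave $\varphi$, all sufficiently small $r$, and all partitions of $A$ into cells of diameter at most $r$,*
$$\int_A\|\nabla^2\varphi\|\,dz\le C\sup_U|\varphi|,\qquad G(\varphi)\le Cr^2\sup_U|\varphi|.$$

*Proof.* Let $\varphi_r\le\varphi$ be the average of $\varphi$ over balls of radius $r$. Take a smooth $\chi\ge1_A$ supported in $\operatorname{int}U$. Then
$$\int_A(\varphi-\varphi_r)\le\int\chi(\varphi-\varphi_r)=\int\varphi(\chi-\chi_r)\le Cr^2\sup_U|\varphi|.\tag{3.2}$$
Almost everywhere, $r^{-2}(\varphi-\varphi_r)\to\operatorname{tr}(-\nabla^2\varphi)/(2d+4)$. Fatou's lemma gives the first bound.

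For $z\in V$, let $\psi\ge0$ be a supporting affine function at $z$ minus $\varphi$. Since $\psi$ is convex, its value at any point of $V$ is at most its average over the $r$-ball around that point. This is at most $2^d$ times its average over the $2r$-ball around $z$, which equals $(\varphi-\varphi_{2r})(z)$. The term of $V$ in (3.1) is therefore
$$\int_V\psi\,d\nu-\nu(V)\psi(q_V)\le2^d\nu(V)(\varphi-\varphi_{2r})(z).$$
Average over $z\in V$ with respect to $\nu$, sum over $V$, and apply (3.2). ∎

The next lemma is the counterpart of Lemma 3.3 of Fauß and Zoubir (2015).

**Lemma 3.3.** *Under (C), the set $\{z:\sigma_\lambda(z,\theta)=g_\lambda(z)\}$ is Lebesgue null for every $\theta$. All optimal tests for given targets have the same occupation measure*
$$\nu=\pi\,\delta_{Y_0}+p(z,\theta)\,dz,\qquad\pi=P(\tau\ge1).\tag{3.3}$$

*Proof.* The first claim is trivial for $\lambda=0$. Otherwise $g_\lambda$ is attained only by indices $j$ with $\lambda_j>0$. It suffices to show that the concave function $\sigma_\lambda-\ell_j$ is positive somewhere, since its zero set then lies in the boundary of a convex set. If $0\notin\mathcal K$ or $j=0$, this holds near $z=0$.

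In the remaining case, let $z_j\to\infty$. Tests whose cost $\mathbb E\tau+\sum_k\lambda_kz_k\alpha_k$ is at most $\lambda_0$ have $\mathbb E\tau\le\lambda_0$ and $\alpha_j\to0$. By Assumption 2, $P(\tau\le N,\phi=0)\to0$ for every $N$, and hence $\alpha_0\to1$. Thus $\lim\rho_\lambda\ge\lambda_0$ and $\lim\sigma_\lambda\ge1+\lambda_0$. This exceeds $\ell_j$ if the other coordinates of $z$ are small.

For $n\ge1$, the law of $Z^n$ has a density. By Theorem 2.1, an optimal test therefore continues after time zero exactly while $\sigma_\lambda<g_\lambda$. Finally, $\pi$ is determined by $v(\gamma)=\pi\,\mathbb E[\tau\mid\tau\ge1]$. ∎

The last tool is Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2), stated here after a linear change of variables. There is a constant $\beta_d\in(0,\infty)$ such that, for every bounded Borel set $A$, integrable $p\ge0$ and positive definite $B$,
$$\lim_{m\to\infty}m^{2/d}\inf_{|\Gamma|\le m}\int_A\min_{q\in\Gamma}|z-q|_B^2\,p\,dz=\beta_d\Big(\int_A(p^d\det B)^{\frac1{d+2}}dz\Big)^{\frac{d+2}d}.\tag{3.4}$$
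The first two values are $\beta_1=1/12$ and $\beta_2=5/(18\sqrt3)$.

## 4. Sequential Testing as a Finite Linear Program

For $Q\subset E$, consider the program
$$v_Q(\gamma)=\sup_{\lambda\ge0,\ \rho\in\mathcal C}\ \rho(Y_0)-\lambda\cdot\gamma\qquad\text{s.t.}\quad\rho\le g_\lambda\text{ on }E,\quad\rho\le1+H\rho\text{ on }Q.\tag{4.1}$$
For $Q=E$, this is the program of Fauß and Zoubir with concavity added. For an $M$-grid, only the supporting planes of $\rho$ at the grid points matter. This leaves $M(d+1)$ unknowns for each $\theta$, besides $\lambda$.

The test is obtained from the dual program. Let $\mu=\sum_{n\ge0}2^{-n-1}P(\theta_n\in\cdot)$. A *flow* consists of the rules $\kappa_0,\kappa$ of an $M$-state test and nonnegative weights $w_1,\dots,w_M\in L^1(\mu)$. Its inflow $y_t=(y_{t,0},\dots,y_{t,d})$ into a memory or terminal state $t$ is defined by
$$\int_Dy_t\,d\mu=\kappa_0(t)1_D(\theta_0)\hat{\mathbf 1}+\sum_{s=1}^M\iint1_D(\xi(\theta,x))\,\kappa(t\mid s,\theta,x)\,w_s(\theta)\,\hat q_s(\theta)\hat L(\theta,x)\,F_\theta(dx)\,\mu(d\theta).\tag{4.2}$$
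The right-hand side is finite and vanishes when $\mu(D)=0$, so $y_t$ exists. The dual program is
$$u_Q(\gamma)=\inf\sum_{s=1}^M\int w_s\,d\mu\qquad\text{s.t.}\quad y_s\le w_s\hat q_s\ \ \mu\text{-a.e.},\quad\sum_{j\in\mathcal K\setminus\{k\}}\int y_{j,k}\,d\mu\le\gamma_k,\tag{4.3}$$
where $s$ ranges over memory states, $j$ over terminal states, and $k$ over $\mathcal K$. It is linear in the variables $\kappa_0$, $w_s$ and $w_s\kappa$.

**Theorem 4.1.** *Under Assumptions 1 and 2, the following holds for every $M$-grid $Q$.*

1. *The $M$-state test of any feasible flow in (4.3) has $\alpha\le\gamma$ and $\mathbb E\tau\le\sum_s\int w_s\,d\mu$. Its expected run-length is finite under every $P_i$.*
2. *If $v_Q$ is finite near $\gamma$, then $v_M(\gamma)\le u_Q(\gamma)\le v_Q(\gamma)$.*

The proof is in Appendix B.

Under (C), let $p$ be the density in (3.3). For $\lambda\in\Lambda(\gamma)$, define
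$$I(\theta)=\int\Big[p(z,\theta)^d\det\big(-\nabla^2\sigma_\lambda(z,\theta)\big)\Big]^{\frac1{d+2}}dz,\qquad c=\frac{\beta_d}2\sum_{\theta\in E_\theta}I(\theta)^{\frac{d+2}d}.\tag{4.4}$$
Integrals of this type also govern the approximation of smooth convex bodies by polytopes (Gruber, 1993). The main result can now be stated.

**Theorem 4.2.**

**(a)** *For $Q=E$, the value of (4.1) is $v(\gamma)$. It is attained by $(\lambda,\rho_\lambda)$ for every $\lambda\in\Lambda(\gamma)$.*

**(b)** *Assume (S) and put $\varepsilon_M=C_dSM^{-2/d}$. There are $M$-grids $Q_M$, independent of $\gamma$, such that*
$$v(\gamma)\le v_M(\gamma)\le v_{Q_M}(\gamma)\le v(\gamma-\varepsilon_M\mathbf 1)\qquad\text{for all }\gamma>\varepsilon_M\mathbf 1.$$

**(c)** *Assume (S) and (C). For every $\gamma>0$ and $\lambda\in\Lambda(\gamma)$, the constant $c$ is finite and*
$$v_M(\gamma)\ge v(\gamma)+(c-o(1))M^{-2/d}.\tag{4.5}$$
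*If $v$ is differentiable at $\gamma$, as it is for almost every $\gamma$, there are $M$-grids $Q_M^*$ such that*
$$\lim_{M\to\infty}M^{2/d}\big(v_{Q_M^*}(\gamma)-v(\gamma)\big)=\lim_{M\to\infty}M^{2/d}\big(v_M(\gamma)-v(\gamma)\big)=c.\tag{4.6}$$

*Proof.* (a) By (2.2), applied to an optimal test, no feasible pair has a value above $v(\gamma)$. By Theorem 2.1, the pair $(\lambda,\rho_\lambda)$ attains this value.

The upper bounds in (b) and (c) are proved for a larger quantity. Call $(\lambda,\rho)$ *nearly feasible* for an $M$-grid $Q$ if it satisfies (4.1) with the last constraint relaxed to $\rho\le1+H\rho+M^{-3}g_\lambda$ on $Q$. Let $\tilde v_Q\ge v_Q$ be the corresponding supremum.

(b) Let $Q_M$ be the grid of Lemma 3.1 for $\bar\nu$. For a nearly feasible pair, apply the lemma with $\sigma=1+H\rho+M^{-3}g_\lambda$. Since $\int g_\lambda\,d\bar\nu\le|\lambda|S$, this gives
$$\int(\rho-1-H\rho)^+d\bar\nu\le|\lambda|\varepsilon_M.\tag{4.7}$$
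Now apply (2.2) to an optimal test for the targets $\gamma-\varepsilon_M\mathbf 1$. It follows that
$$\rho(Y_0)-\lambda\cdot\gamma\le v(\gamma-\varepsilon_M\mathbf 1)\qquad\text{for all }\gamma>\varepsilon_M\mathbf 1.\tag{4.8}$$
In particular, $v_{Q_M}$ is finite near $\gamma$, and Theorem 4.1 applies.

(c) Inequality (4.5) is proved in Appendix C. Since $v$ is locally Lipschitz, (b) then shows that $c<\infty$. Appendix D constructs grids for which $\tilde v_Q$ is finite near $\gamma$ and $\tilde v_Q(\gamma)\le v(\gamma)+(c+o(1))M^{-2/d}$. Together with Theorem 4.1, this gives (4.6). ∎

The integrals over the observations can be removed as well.

**Corollary 4.1.** *Let $E_\theta$ be finite. In (b) and in (4.6), the observations can be quantized so that (4.3) has finitely many variables and constraints. An optimal solution is an $M$-state test for the original problem. It satisfies $\alpha\le\gamma$, and its expected run-length obeys the same upper bounds.*

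*Proof.* Put $\eta=M^{-3}/2$. For each $\theta$, partition the sample space into finitely many cells on which $\xi(\theta,\cdot)$ is constant. Require that each $L_i$ varies by a factor of at most $1+\eta$ on each cell, apart from exceptional cells whose total probability is at most $\eta$ under every $P_i$. Let $\bar H$ be the operator of the quantized model.

For $\rho\in\mathcal C$ with $\rho\le g_\lambda$, the regular cells contribute at most $(1+\eta)H\rho$ to $\bar H\rho$. The exceptional cells contribute at most $\eta\ell_j$ for every $j$. Hence $\bar H\rho\le H\rho+M^{-3}g_\lambda$, and the quantized version of (4.1) has value at most $\tilde v_Q$. Apply Theorem 4.1 to the quantized model. There, (4.3) is a finite linear program and attains its infimum. ∎

### 4.1. Discussion

Part (a) recovers the known equivalence, and parts (b) and (c) describe the program that is actually solved. By Theorem 4.1, a poor grid may lengthen the test or make (4.3) infeasible, but it cannot produce a test that violates the error constraints. Part (b) also encloses the unknown optimum:
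$$v_{Q_M}(\gamma+\varepsilon_M\mathbf 1)\le v(\gamma)\le v_{Q_M}(\gamma).$$

Part (c) shows that no other design method for $M$-state tests can improve even the leading constant. Its proof also indicates where the grid points belong, namely at a density proportional to the integrand in (4.4).

Randomization is needed even for continuous likelihood ratios. For $N(0,1)$ against $N(1,1)$ and $\gamma=(0.45,0.45)$, it is feasible to take one sample with probability $0.27$ and to guess otherwise. A feasible nonrandomized test takes at least one sample. For such targets, the deterministic rule of Fauß and Zoubir has to be preceded by a coin toss.

The results have three limitations. The grids $Q_M^*$ depend on the optimal solution, unlike the grids $Q_M$. No bound is claimed on the time needed to construct either grid. For infinite $E_\theta$, only the likelihood ratios are discretized, and the exact constant is not determined.

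## 5. Examples

Since $\zeta(z)\le\sum_{j<k}\min\{z_j,z_k\}$, Hölder's inequality gives
$$\mathbb E[\zeta(Z^n)W(Z^n)]\le\sum_{j<k}\Big(\mathbb E\sqrt{Z_j^nZ_k^n}\Big)^{1/4}\Big(\mathbb E\big[Z_k^nW(Z^n)^{4/3}\big]\Big)^{3/4}.$$
Thus (S) holds if the Hellinger affinities decay geometrically and the fourth moments of the log-likelihood ratios grow polynomially under each hypothesis. This includes every i.i.d. model, discrete or continuous, that satisfies Assumption 2 and has distinct hypotheses and finite fourth moments of the log-likelihood ratios.

### 5.1. Mean Shifted Gaussian IID

Let $N(0,1)$ be tested against $N(a,1)$, $a\ne0$, with $\mathcal K=\{0,1\}$, and suppose that $v(\gamma)>1$. Then $\lambda>0$, and $\{\sigma_\lambda<g_\lambda\}$ is a nonempty interval $(z_-,z_+)$. After time zero, the optimal test is Wald's sequential probability ratio test. By Lemma 3.3, its thresholds are determined by $\gamma$.

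Let $t^\pm$ and $\alpha_k^\pm$ be the expected run-length and the error probabilities of this test when it is restarted at $z_\pm$ and takes at least one sample. The equations $\sigma_\lambda(z_\pm)=g_\lambda(z_\pm)$ read
$$(1-\alpha_0^+)\lambda_0-z_+\alpha_1^+\lambda_1=t^+,\qquad-\alpha_0^-\lambda_0+z_-(1-\alpha_1^-)\lambda_1=t^-.$$
Wald's inequalities $z_+\alpha_1^+\le z_-(1-\alpha_0^+)$ and $z_+\alpha_0^-\le z_-(1-\alpha_1^-)$ show that the determinant is positive. Hence $\lambda$ is unique and $v$ is differentiable at $\gamma$. For all such targets,
$$v_M(\gamma)=v(\gamma)+\frac{1+o(1)}{24M^2}\Big(\int_{z_-}^{z_+}\big(p(z)\,|\sigma_\lambda''(z)|\big)^{1/3}dz\Big)^3.$$
The integral is positive. Indeed, $p>0$ on the interval, and $\sigma_\lambda''<0$ because $\sigma_\lambda$ is a lognormal average of a concave function that is not affine.

The exponent $2/d$ is also exact for every $d\ge2$. Let $P$ and $P_k$ be Gaussian with identity covariance and means $0$ and $e_k$ in $\mathbb R^d$, and let $\mathcal K=\{1,\dots,d\}$. Take equal targets below $1-1/d$, so that $v(\gamma)>0$. By symmetry, $\Lambda(\gamma)$ contains a positive multiple $\lambda$ of $\mathbf 1$. Since $Hg_\lambda<g_\lambda$ and both functions are homogeneous, the open set $\{\sigma_\lambda<g_\lambda\}$ is nonempty. On this set, $p>0$.

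Suppose that $\sigma_\lambda$ were affine on a segment $[z,zr]$ with $r\ne\mathbf 1$. Then $\rho_\lambda$ would be affine on $[u,ur]$ for every $u$. Near the origin $\rho_\lambda=g_\lambda$, and the kinks of $g_\lambda$ force $r_1=\dots=r_d$. Then $\rho_\lambda$ is affine on rays and equals $g_\lambda$ everywhere, a contradiction. Thus $\sigma_\lambda$ is smooth and strictly concave. Its gradient is injective, so its Hessian cannot be singular throughout an open set. Hence $c>0$ in (4.5).

### 5.2. Observable Markov Chain

In the second example of Fauß and Zoubir, a state $\theta_n\in\{1,2\}$ is observed together with a Gaussian variable of unit variance. Its mean is $0$ under $P_0$ and $\theta_n/2$ under $P_1$, and all transition probabilities are positive. The one-step affinity is at most $e^{-1/32}$, and the log-likelihood ratio increments are Gaussian mixtures. Hence (S) and (C) hold. For almost all targets, a finite linear program attains the optimal excess
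$$\big(I(1)^3+I(2)^3+o(1)\big)\big/\big(24M^2\big).$$

### 5.3. Gaussian AR(1) Process

Let $X_n=a_kX_{n-1}+\epsilon_n$ under $P_k$, with standard Gaussian noise, distinct $a_0,a_1\in[-1,1]$, and $\theta_n=X_n$. Put $b=(a_1-a_0)^2/8$. The $n$-step affinity is the expectation of $\exp(-b\sum_{m<n}X_m^2)$ under the coefficient $(a_0+a_1)/2$. Successive conditioning bounds it by $(1+2b)^{-(n-1)/2}$. The moments of $\log Z^n$ grow polynomially, so (S) holds.

By part (b), a test that stores the latest observation and one of $M$ states satisfies both error constraints with an excess run-length of $O(M^{-2})$.

## Appendix A. Proof of Lemma 3.1

Three facts about convex bodies in $\mathbb R^{d+1}$ are used. For a related use of polytopes in the approximation of zonoids, compare Betke and McMullen (1983).

1. Nonzero vectors $n_i$ with distinct directions that span the space and sum to zero are the outer facet normals of a polytope $\Pi$, with lengths equal to the facet volumes. This is Minkowski's theorem (Schneider, 2014, Section 8.2).
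2. For a compact convex set $D$ with support function $h_D$, the sum $V(\Pi,D):=\sum_ih_D(n_i)$ is $d+1$ times the mixed volume of $(\Pi,\dots,\Pi,D)$. It is therefore translation invariant, monotone, and homogeneous of degree $d$ in $\Pi$ (Schneider, 2014, Section 5.1).
3. For $0<\delta\le1$, after a translation of $\Pi$, some intersection $\Pi'$ of at most $C_d\delta^{-d/2}$ supporting half-spaces satisfies $\Pi\subset\Pi'\subset(1+\delta)\Pi$. This is the theorem of Dudley (1974), applied in John's position.

**Step 1: one cube.** Let $\nu$ be a probability measure on $[1,2]^d$ and let $m>0$. The claim is that some $\Gamma\subset[1,2]^d$ with $|\Gamma|\le m$ satisfies
$$\int(\varphi-\psi)^+d\nu\le C_d\,m^{-2/d}\varphi(\mathbf 1)\tag{A.1}$$
for all nonnegative concave $\varphi,\psi$ on $(0,\infty)^d$ with $\varphi\le\psi$ on $\Gamma$.

Since $\varphi\le2\varphi(\mathbf 1)$ on the cube, the empty set works for bounded $m$. It therefore suffices to obtain the error $C_d\delta\varphi(\mathbf 1)$ with $C_d\delta^{-d/2}$ points, for $0<\delta\le1$.

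Normalize $\varphi(\mathbf 1)=1$ and replace $\psi$ by $\min\{\varphi,\psi\}$. Then $\psi\le\varphi$, with equality on $\Gamma$. A supporting affine function $a\cdot\hat z$ of either function at a point of the cube is nonnegative on the orthant and at most $2$ at that point. Hence $a\ge0$ and $\sum_ia_i\le2$.

Divide the cube into $N\ge2^d$ congruent subcubes $R_i$ of side at most $\delta$, with centers $z^i$. Put
$$p_i=\frac{\lfloor N\nu(R_i)\rfloor+1}N,\qquad n_0=-\sum_ip_i\hat z^i.$$
Then $\sum_ip_i\le2$ and
$$\int(\varphi-\psi)\,d\nu\le4\delta+\sum_ip_i(\varphi-\psi)(z^i).$$
Let $\Pi$ have the normals $p_i\hat z^i$ and $n_0$, and take $\Pi'$ from fact 3.

A normal of $\Pi$ at a boundary point is a nonnegative combination of the normals of the facets through that point. Hence each half-space defining $\Pi'$ contains the intersection of at most two supporting half-spaces of $\Pi$: one with normal $n_0$, and one with a normal $\hat z$ for some $z\in[1,2]^d$. Replace each half-space accordingly. This preserves $\Pi\subset\Pi'\subset(1+\delta)\Pi$. Let $\Gamma$ be the set of points $z$ that occur.

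Define
$$D_\varphi=-\{a\in[0,2]^{d+1}:a\cdot\hat z\ge\varphi(z)\text{ on }[1,2]^d\},$$
and define $D_\psi$ likewise. The support function of $D_\varphi$ equals $-\varphi(z)$ at $\hat z$ and $2\|n_0\|_1$ at $n_0$. The two support functions thus agree on all facet normals of $\Pi'$, so
$$V(\Pi,D_\psi)\le V(\Pi',D_\psi)=V(\Pi',D_\varphi)\le(1+\delta)^dV(\Pi,D_\varphi).$$
Since $V(\Pi,D_\varphi)\le2\|n_0\|_1\le C_d$,
$$\sum_ip_i(\varphi-\psi)(z^i)=V(\Pi,D_\psi)-V(\Pi,D_\varphi)\le C_d\delta.$$
This proves (A.1). The set $\Gamma$ depends on $\nu$ only through $(p_i)$, which takes finitely many values.

**Step 2: all cubes.** For $b\in\mathbb Z^d$, let $O_b=\prod_i[2^{b_i},2^{b_i+1})$. The measure $\nu$ of the lemma is finite on $O_b\times E_\theta$. Choose $m_b$ proportional to $(1+\|b\|_\infty)^{-3d/2}$ with $\sum_bm_b=M$.

After rescaling the coordinates, apply Step 1 with $m_b$ points to the conditional law of $z\in O_b$ given $\theta$. The resulting points depend measurably on $\theta$, and only finitely many blocks receive any. After padding with the point $\mathbf 1$, they form an $M$-grid.

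For $z\in O_b$, one has $\rho(2^b,\theta)\le\rho(z,\theta)\le|\lambda|\zeta(z)$ and $m_b^{-2/d}\le C_dM^{-2/d}W(z)$. Integrating (A.1) over $\theta$ and summing over $b$ completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

**Part 1.** Define $O^n_{t,i}(D)=\sum_{m\le n}P_i(m\le\tau,\ s_m=t,\ \theta_m\in D)$, with $O^{-1}_{t,i}=0$. Then
$$O^{n+1}_{t,i}(D)=\kappa_0(t)1_D(\theta_0)+\sum_{s=1}^M\iint1_D(\xi)\,\kappa(t\mid s,\theta,x)\,L_i(\theta,x)\,F_\theta(dx)\,O^n_{s,i}(d\theta).$$
If $O^n_{s,i}\le y_{s,i}\mu$, feasibility gives $O^n_{s,i}\le w_s\hat q_{s,i}\mu$. Then (4.2) gives $O^{n+1}_{t,i}\le y_{t,i}\mu$. By induction this holds for all $n$. Summing over memory states bounds the expected run-lengths, and summing over wrong decisions bounds the errors.

**Part 2.** Fix $\lambda\ge0$, and choose $r>0$ with $r\le\hat q_{s,i}\le1/r$ for all $s,i,\theta$. Call a flow *balanced* if $y_s\le w_s\hat q_s$ almost everywhere for all $s$. Define
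$$\Psi=\sum_s\int w_s\,d\mu+\sum_k\lambda_k\sum_{j\ne k}\int y_{j,k}\,d\mu,\qquad\Phi=\Psi+\sum_s\int a_s\cdot(y_s-w_s\hat q_s)\,d\mu.$$
Here $a=(a_s)$ ranges over the weak\* compact convex subset of $L^\infty(\mu)$ in which all entries lie in $[0,|\lambda|/r^2]$.

Every flow can be balanced at a controlled cost. Put $x_s=\|(y_s-w_s\hat q_s)^+\|_1/r$, so that $y_s\le(w_s+x_s)\hat q_s$. Keep the fraction $w_s(\theta)/(w_s(\theta)+x_s(\theta))$ of each transition into $(s,\theta)$, including the initial one, with $0/0=1$. Redirect the rest to a fixed decision, and leave the weights unchanged. The new flow is balanced. The redirected inflow is at most $x_s\hat q_s$, so $\Psi$ increases by at most $(|\lambda|/r)\sum_s\int x_s\,d\mu$. This amount equals $\max_a\Phi-\Psi$.

The function $\Phi$ is affine in the linear flow variables, and affine and weak\* continuous in $a$. The minimax theorem of Fan (1953) therefore gives
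$$\inf_{\text{balanced}}\Psi\le\inf_{\text{flows}}\max_a\Phi=\max_a\inf_{\text{flows}}\Phi.\tag{B.1}$$

Let $a$ be a maximizer, and put $\rho(z,\theta)=\min\{g_\lambda(z),\min_sa_s(\theta)\cdot\hat z\}$, which lies in $\mathcal C$. For fixed weights, $\Phi$ is minimized by sending each transition to a state that attains this minimum. The resulting value is
$$\rho(Y_0)+\sum_s\int w_s\big[1+H\rho(q_s,\theta)-a_s\cdot\hat q_s\big]\,d\mu.$$
Since (B.1) is nonnegative, the brackets are nonnegative outside a $\mu$-null set $D_0$. The right-hand side of (B.1) then equals $\rho(Y_0)$.

Put $D_{n+1}=D_n\cup\{\theta:F_\theta(\xi(\theta,\cdot)\in D_n)>0\}$. The union of these sets is $\mu$-null, does not contain $\theta_0$, and is almost surely not entered from outside. Setting $\rho=0$ on this union makes $(\lambda,\rho)$ feasible in (4.1). Consequently,
$$\sup_{\lambda\ge0}\Big[\inf_{\text{balanced}}\Psi-\lambda\cdot\gamma\Big]\le v_Q(\gamma)\qquad\text{for all }\gamma.$$
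The left-hand side is the biconjugate, and hence the closure, of the proper, convex, nonincreasing function $u_Q$. A convex function agrees with its closure wherever the closure is finite in a neighborhood. Thus $u_Q(\gamma)\le v_Q(\gamma)$, and Part 1 gives $v_M\le u_Q$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 4.2(c)

Write $g,\rho,\sigma$ for $g_\lambda,\rho_\lambda,\sigma_\lambda$, and put $B=-\nabla^2\sigma$ and $h=M^{-1/d}$. Discard the values of $\theta$ that cannot be reached. Since $\zeta(zu)/\zeta(u)$ lies between $\min_i\hat z_i$ and $\max_i\hat z_i$, Assumption 3 then gives $H^ng\to0$ on all of $E$.

It may be assumed that $\pi>0$ and that $c_0=\liminf h^{-2}(v_M(\gamma)-v(\gamma))$ is finite. Pass to a subsequence that attains $c_0$. Choose $M$-state tests with $\alpha\le\gamma$ and $\mathbb E\tau\le v_M(\gamma)+M^{-3}$. Their weak\* cluster points are optimal, so $\pi_M:=P(\tau\ge1)\to\pi$ by Lemma 3.3.

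**Step 1: the regret function.** Let $b_s(z,\theta)$ be the cost $\mathbb E\tau+\sum_k\lambda_kz_k\alpha_k$ of the test when it is started in memory state $s$ at $\theta$. As a function of $z$, it is affine or identically infinite. Put $U=\min\{g,\min_sb_s\}$.

Conditioning on the first step gives $b_s\ge1+HU$, and hence $U\ge TU$. Therefore $U\ge T^n0\ge T^ng-H^ng$ for all $n$, which gives $U\ge\rho$. With $e_M=U-\rho\ge0$, it follows that
$$b_s\ge\sigma+He_M.\tag{C.1}$$
Averaging over the initial state, and using $\alpha\le\gamma$ and Theorem 2.1, gives
$$\mathbb E\tau-v(\gamma)\ge\pi_M\,He_M(Y_0).\tag{C.2}$$

For integers $N$, let $f_M^N=\min\{h^{-2}e_M,N\}$. Along a diagonal subsequence, $f_M^N\to f^N$ weak\* in $L^\infty(dz)$ for all $N$ and $\theta$. By (C), $H$ acts in the variable $\log z$ by convolution with integrable kernels. Hence, for fixed $N$, the functions $Hf_M^N$ are equicontinuous and converge pointwise to $Hf^N$. With $f=\sup_Nf^N$, inequality (C.2) yields
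$$c_0\ge\pi\,Hf(Y_0).\tag{C.3}$$

**Step 2: the loss in one step.** Fix $N$ and an integer $R$, and define
$$u_s=h^{-2}(b_s-\sigma)-Hf_M^N,\qquad D_M^N=\min\{R,\min_su_s\}.$$
By (C.1), $u_s\ge0$.

Fix $\theta$ with $I(\theta)>0$, and a positive number $I'(\theta)<I(\theta)$. By the theorems of Lusin and Egorov, there are disjoint compact sets $A_1,\dots,A_J\subset\{\sigma<g\}$ and positive definite matrices $B_j$ with the following properties:

- On $A_j$, the matrix $B$ is bounded and $B\succeq B_j$.
- The second-order expansion of $\sigma$ holds uniformly over base points in $A_j$.
- The numbers $I_j=\int_{A_j}(p^d\det B_j)^{1/(d+2)}dz$ satisfy $\sum_jI_j\ge I'(\theta)$.

Say that $s$ *serves* $A_j$ if $u_s(z^s)\le R$ for some $z^s\in A_j$. In that case, $\psi(w)=h^{-2}(b_s-\sigma)(z^s+hw)$ is convex and nonnegative, and $\psi(0)\le R+N$. Uniformly in $s$ and in bounded $w$,
$$\psi(w)=\psi(0)+a_s\cdot w+\tfrac12|w|^2_{B(z^s)}+o(1)$$
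for some vector $a_s$. Nonnegativity on the unit sphere shows that $a_s$ is bounded. Hence so is the minimizer $w_s$ of the quadratic. Completing the square and using the equicontinuity of $Hf_M^N$ gives, for bounded $w$,
$$u_s(z^s+hw)=u_s(z^s+hw_s)+\tfrac12|w-w_s|^2_{B(z^s)}+o(1)\ge\tfrac12|w-w_s|^2_{B_j}-o(1).\tag{C.4}$$

On a sphere of sufficiently large fixed radius, $\psi>R+N$. By convexity, the same holds outside that sphere, and there $u_s>R$. For large $M$, each state therefore serves at most one of the sets $A_j$.

Let $\Gamma_j$ consist of the points $z^s+hw_s$ of the states that serve $A_j$. Given $\eta>0$, add to $\Gamma_j$ a net of at most $\eta M/J$ points that covers $A_j$ within distance $C_\eta h$. Choose $R$, independently of $N$ and $M$, so large that the net alone ensures $\frac12h^{-2}\min_{q\in\Gamma_j}|z-q|^2_{B_j}\le R$ on every $A_j$ and for every $\theta$. Then (C.4) gives
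$$D_M^N(z,\theta)\ge\tfrac12h^{-2}\min_{q\in\Gamma_j}|z-q|_{B_j}^2-o(1)\quad\text{on }A_j.$$

There are numbers $m_j\ge|\Gamma_j|$ with $m_j\to\infty$ and $\sum_jm_j\le(1+\eta)M$. Hölder's inequality gives
$$\sum_jI_j^{1+2/d}m_j^{-2/d}\ge\Big(\sum_jI_j\Big)^{1+2/d}\Big(\sum_jm_j\Big)^{-2/d}.$$
Set $I'(\theta)=0$ where $I(\theta)=0$. By (3.4), for every $N$,
$$\liminf_M\sum_\theta\int D_M^N\,p\,dz\ge c':=(1+\eta)^{-2/d}\,\frac{\beta_d}2\sum_\theta I'(\theta)^{\frac{d+2}d}.\tag{C.5}$$

**Step 3: accumulation of the losses.** On $\{\sigma<g\}$,
$$h^{-2}e_M=\min\{h^{-2}(g-\sigma),\ Hf_M^N+\min_su_s\}.$$
Hence $f_M^{N+R}\ge Hf_M^N+D_M^N$ wherever $g-\sigma\ge(N+R)h^2$.

Let $D^N$ be a weak\* limit point of $D_M^N$ as $M\to\infty$. Then $f\ge Hf^N+D^N$ almost everywhere on $\{\sigma<g\}$. Let $D$ be a weak\* limit point of the functions $D^N$, which take values in $[0,R]$. Since $Hf^N$ increases to $Hf$,
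$$f\ge Hf+D\quad\text{a.e. on }\{\sigma<g\},\qquad\sum_\theta\int D\,p\,dz\ge c'.$$

Now let $\tau$ belong to an optimal test. For $n\ge1$, the law of $Z^n$ has a density, and $\sigma(Y_n)<g(Z^n)$ almost surely on $\{\tau>n\}$. Therefore
$$\mathbb E[f(Y_n);\tau\ge n]\ge\mathbb E[D(Y_n);\tau>n]+\mathbb E[f(Y_{n+1});\tau\ge n+1].$$
Iteration gives $\pi Hf(Y_0)\ge\sum_\theta\int Dp\,dz\ge c'$, and (C.3) gives $c_0\ge c'$. Letting $\eta\to0$ and $I'\uparrow I$ shows that $c_0\ge c$. ∎

## Appendix D. Proof of the Upper Bound in Theorem 4.2(c)

Let $\Lambda(\gamma)=\{\lambda\}$ and $B=-\nabla^2\sigma_\lambda$, and let $\nu$ be as in (3.3). Fix $0<\eta<1/4$.

**Step 1: the grid.** By Lusin's theorem, there are compact sets $A_\theta$ on which $p$ is bounded and $B$ is continuous, such that the part $\nu'$ of $p\,dz$ outside these sets satisfies
$$\int\zeta W\,d\nu'\le\eta^{1+2/d}.$$
Cut $A_\theta$ into finitely many small Borel sets $A_j$. Choose positive definite matrices $B_j$ with $B_j\succeq B$ on $A_j$, such that the numbers $I_j=\int_{A_j}(p^d\det B_j)^{1/(d+2)}dz$ satisfy $\sum_jI_j\le I(\theta)+\eta$. Sets and cells of $\nu$-measure zero are ignored.

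For $A_j$, take $\lfloor(1-4\eta)MI_j/\sum_iI_i\rfloor$ points that are asymptotically optimal in (3.4). Add nets of mesh $O(M^{-1/d})$ with at most $\eta M$ points in total for each $\theta$. The Voronoi cells in $A_j$ for the norm $|\cdot|_{B_j}$ then have diameter at most $r_M=O(M^{-1/d})$. Let $q(z)$ be the $\nu$-centroid of the cell containing $z$. Centroids minimize the quadratic error, so (3.4) gives
$$\limsup_MM^{2/d}\sum_{\theta,j}\frac12\int_{A_j}|z-q(z)|_{B_j}^2\,p\,dz\le c_\eta:=(1-4\eta)^{-2/d}\,\frac{\beta_d}2\sum_\theta(I(\theta)+\eta)^{\frac{d+2}d}.\tag{D.1}$$
Here and below, the cells carry only the part $p\,dz$ of $\nu$.

Let $Q$ consist of:

- the centroids and the point $Y_0$;
- the grid $Q_{\lfloor\eta M\rfloor}$ of part (b);
- the $\lfloor\eta M\rfloor$-grid of Lemma 3.1 for $\nu'$.

For large $M$, this is an $M$-grid after padding, and $\tilde v_Q$ is finite near $\gamma$ by (4.8).

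**Step 2: convergence of solutions.** Choose nearly feasible pairs $(\lambda^M,\rho^M)$ with objective value at least $\max\{v(\gamma),\tilde v_Q(\gamma)-M^{-3}\}$. By (4.8), for every $\gamma'>0$ and large $M$,
$$v(\gamma)+\lambda^M\cdot(\gamma-\gamma')\le v(\gamma'-\varepsilon_{\lfloor\eta M\rfloor}\mathbf 1).$$
Taking $\gamma'=\gamma/2$ shows that $\lambda^M$ is bounded. Every limit point lies in $\Lambda(\gamma)$, so $\lambda^M\to\lambda$.

Pass to a subsequence that attains $\limsup M^{2/d}(\tilde v_Q(\gamma)-v(\gamma))$. The functions $\rho^M\le g_{\lambda^M}$ are concave, so a further subsequence converges locally uniformly to some $\rho^\infty\in\mathcal C$ with $\rho^\infty\le g_\lambda$. By dominated convergence, $H\rho^M\to H\rho^\infty$.

By (4.7) and Fatou's lemma, $\rho^\infty\le T\rho^\infty$ holds $\bar\nu$-a.e. Since $\bar\nu H\le\bar\nu$, induction gives $\rho^\infty\le T^ng_\lambda$ $\bar\nu$-a.e. Thus $e=\rho_\lambda-\rho^\infty$ is nonnegative $\bar\nu$-a.e. The objective values are at least $v(\gamma)$, so $e(Y_0)=0$.

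Moreover, $\rho_\lambda=\sigma_\lambda$ holds $\nu$-a.e., so $0\le He\le e$ holds $\nu$-a.e. Starting from $Y_0$, induction along the optimal test gives $He=0$ $\nu$-a.e. Hence $1+H\rho^\infty=\sigma_\lambda$ almost everywhere on $\{p>0\}$. Where both functions have second-order expansions, these agree at the density points of this set. Therefore
$$-\nabla^2H\rho^\infty=B\quad\text{a.e. on }\{p>0\}.\tag{D.2}$$

**Step 3: reduction to a Jensen gap.** Apply (2.2) to $\rho^M$ and an optimal test. This gives
$$\tilde v_Q(\gamma)-v(\gamma)\le M^{-3}+\int(\rho^M-1-H\rho^M)\,d\nu.$$
The atom at $Y_0$ contributes at most $O(M^{-3})$. By Lemma 3.1, the measure $\nu'$ contributes at most $C_d|\lambda^M|\eta M^{-2/d}+O(M^{-3})$. On a cell $V$, Jensen's inequality and the constraint at the centroid give
$$\int_V\rho^M\,d\nu\le\nu(V)\rho^M(q_V)\le\nu(V)\big[1+H\rho^M(q_V)+O(M^{-3})\big].$$
Let $G_M$ be the gap (3.1), summed over all cells and all $\theta$. Then
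$$\tilde v_Q(\gamma)-v(\gamma)\le G_M(H\rho^M)+C_d|\lambda^M|\eta M^{-2/d}+O(M^{-3}).\tag{D.3}$$

**Step 4: evaluation of the gap.** By (C),
$$H\rho(z,\theta)=\sum_{\theta'}\int\rho(ze^u,\theta')\,k_{\theta\theta'}(u)\,du,$$
where the kernels are integrable with weight $1+\sum_ie^{u_i}$. Given $\delta>0$, approximate them within $\delta$ in this weighted norm by smooth kernels with compact support. Split the differences into positive and negative parts. This yields a decomposition $H=H_1+H_2-H_3$.

Fix a compact convex neighborhood of the sets $A_\theta$ in $(0,\infty)^d$. On it, $H_1\rho^M\to H_1\rho^\infty$ in $C^2$. The functions $H_2\rho^M$ and $H_3\rho^M$ are concave and bounded there by $C\delta$, also for $M=\infty$. Here and below, $C$ is independent of $M$ and $\delta$. By Lemma 3.2,
$$G_M(H\rho^M)\le G_M(H_1\rho^M)+C\delta r_M^2.$$

Expand $H_1\rho^M$ around each centroid. The linear terms integrate to zero, so
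$$G_M(H_1\rho^M)=\sum_{\theta,j}\frac12\int_{A_j}(z-q(z))^\top\big(-\nabla^2H_1\rho^\infty(z,\theta)\big)(z-q(z))\,p\,dz+o(r_M^2).$$
By (D.2) and the concavity of $H_2\rho^\infty$,
$$-\nabla^2H_1\rho^\infty\preceq B_j-\nabla^2H_3\rho^\infty\quad\text{a.e. on }A_j\cap\{p>0\}.$$
By the first bound in Lemma 3.2, the last matrix contributes at most $C\delta r_M^2$. Together with (D.1), this gives
$$\limsup_MM^{2/d}G_M(H\rho^M)\le c_\eta+C\delta.$$

Let $\delta\to0$ and substitute into (D.3). The result is
$$\limsup_MM^{2/d}\big(\tilde v_Q(\gamma)-v(\gamma)\big)\le c_\eta+C_d|\lambda|\eta.$$
The right-hand side tends to $c$ as $\eta\to0$. Letting $\eta$ decrease sufficiently slowly with $M$ defines the grids $Q_M^*$. ∎
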